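\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ft}{\widetilde f}
\newcommand{\Prad}{\Phi_{\mathrm{rad}}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Domain Warping: Spurious Approximate Stationary Points on Smooth Convex Bodies in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
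A domain warping removes unrelaxable constraints by composing the objective with a map into the feasible region. For the sigmoidal warping of a box, driving the gradient of this merit function to zero forces the KKT conditions in the limit, apart from the signs of the multipliers. Larson, Padidar, and Wild conjectured that polytopes and convex sets have analogous warpings. We prove that this property is unattainable on every smooth convex body of dimension at least three. It fails, for a linear objective, under every $C^1$ warping with bounded Jacobian, whatever the number $m$ of unconstrained variables. The result follows from an inequality for arbitrary $C^1$ maps, which we prove using the signature of manifolds. For any $C^1$ warping of the unit ball in these dimensions, each ball of radius $R$ in the unconstrained domain contains a point where some linear objective of unit norm has optimality gap one and a merit gradient of norm at most $10m^{8/5}/R$. The order $1/R$ is optimal, and in dimension three the numerator must grow at least linearly in $m$. Polytopes and planar convex bodies with $C^\infty$ boundary do have warpings with the property.
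\end{abstract}

\section{Introduction}

We consider problems of the form
\begin{equation}
\min_{y\in\Omega} f(y), \tag{PROB}\label{eq:prob}
\end{equation}
in which $\Omega\subset\R^n$ is convex and $f$ is unavailable outside $\Omega$. A \emph{domain warping} $\Phi:\R^m\to\Omega$ replaces \eqref{eq:prob} by
\begin{equation}
\min_{x\in\R^m}\ \ft(x):=f(\Phi(x)), \tag{WPROB}\label{eq:wprob}
\end{equation}
which can be given to any unconstrained solver. Such a solver typically promises only a point where $\nabla\ft$ is small. The value of the reformulation therefore depends on what a small gradient says about \eqref{eq:prob}.

Larson, Padidar, and Wild~\cite{LPW} answer this question for the unit cube and the sigmoidal warping $\Phi(x)_i=1/(1+e^{-\sigma_ix_i})$. As $\nabla\ft$ tends to zero, so does the partial derivative of $f$ in each coordinate that stays away from its bounds. Limit points thus satisfy the Karush--Kuhn--Tucker (KKT) conditions, except possibly for the signs of the multipliers. The authors conclude by conjecturing that analogous warpings exist for polytopes and for convex sets.

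We show that, if the analogy includes this guarantee, the conjecture is false already for the Euclidean ball in $\R^3$. The obstruction is insensitive to the design of the warping: $\Phi$ may be noninjective, may reach the boundary, and may use any number of extra variables. The dimension matters, however. The disc has a warping with all the properties we consider, and it is a spiral.

Section~\ref{sec:merit} makes the conjecture precise. Section~\ref{sec:lower} gives the main inequality (Theorem~\ref{thm:ineq}) and deduces the impossibility result (Theorem~\ref{thm:no}). Section~\ref{sec:sharp} shows how sharp both are, and Section~\ref{sec:related} discusses earlier work. The topological facts we use are stated in Appendix~\ref{app:background}, and the longer proofs are in Appendix~\ref{app:proofs}. Our results concern what a gradient tolerance can certify. We do not claim that gradient descent, or any other particular solver, visits the points we construct.

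Two standing assumptions apply.

\begin{assumption}\label{as:omega}
The set $\Omega$ is a convex body, that is, it is compact and convex with nonempty interior. After a translation and a dilation, $rB\subseteq\Omega\subseteq B$, where $B$ is the closed unit ball of $\R^n$ and $r>0$.
\end{assumption}

\begin{assumption}\label{as:c1}
Objectives $f$ and warpings $\Phi$ are continuously differentiable.
\end{assumption}

We write $J(x)\in\R^{n\times m}$ for the Jacobian of $\Phi$, so that $\nabla\ft(x)=J(x)^T\nabla f(\Phi(x))$. The normal cone of $\Omega$ at $y$ is $N_\Omega(y)$. A convex body is \emph{smooth} if it has a unique supporting hyperplane at each boundary point. Norms are Euclidean, $\odot$ is the componentwise product, $e_i$ is the $i$th coordinate vector, and $\Sph^{d}$ is the unit sphere of $\R^{d+1}$.

\section{Merit Functions and Sign-Free Stationarity}\label{sec:merit}

A point $y\in\Omega$ is a KKT point if $-\nabla f(y)\in N_\Omega(y)$. Ignoring the signs of the multipliers gives a weaker notion.

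\begin{definition}
A point $y\in\Omega$ is \emph{sign-free stationary} if $\nabla f(y)\in\spn N_\Omega(y)$.
\end{definition}

On the cube this says that $\partial_if(y)=0$ whenever $0<y_i<1$. On the ball it says that $\nabla f(y)=0$, or that $\|y\|=1$ and $\nabla f(y)$ is parallel to $y$. A gradient test cannot be expected to detect the signs, because $f$ and $-f$ have merit gradients of the same norm.

The conjecture in \cite{LPW} is stated informally. We read it as asking for the following three properties, which hold for the sigmoidal warping. In (W2) and (W3), $f$ is any objective and $\{x_k\}$ is any sequence for which $\Phi(x_k)$ has a limit $y$.
\begin{description}
\item[(W1)] The map $\Phi$ is a diffeomorphism onto $\Int\Omega$, and $J$ is bounded and Lipschitz continuous.
\item[(W2)] If $y$ is a KKT point, then $\nabla\ft(x_k)\to0$.
\item[(W3)] If $\nabla\ft(x_k)\to0$, then $y$ is sign-free stationary.
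\end{description}
Property (W1) underlies \cite[Lemma 1 and Theorem 1]{LPW}, and (W2) is \cite[Theorem 2]{LPW}. Property (W3) follows from the first bound in \cite[Theorem 3]{LPW},
\[
|\partial_if(y)|\le\frac{|\partial_i\ft(x)|}{\sigma_iy_i(1-y_i)}\qquad\text{at } y=\Phi(x).
\]
Of the three, only (W3) draws a conclusion about boundary points from the output of the solver.

The first two properties are easy to obtain on the ball. With $\omega(x)=\sqrt{1+\|x\|^2}$, the radial warping and its Jacobian are
\begin{equation}\label{eq:radial}
\Prad(x)=\frac{x}{\omega(x)},\qquad J(x)=\frac{I-\Prad(x)\Prad(x)^T}{\omega(x)}.
\end{equation}
This map satisfies (W1). It satisfies (W2) because the entire Jacobian vanishes at infinity, and for the same reason it violates (W3) when $n\ge2$. The sigmoidal warping, by contrast, flattens the directions normal to a face and retains those along it. The question is whether a better warping of the ball can do likewise.

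\section{Warping a Smooth Convex Body}\label{sec:lower}

Our main result applies to every $C^1$ map. It assumes no bound on the derivatives.

\begin{theorem}\label{thm:ineq}
Let $n\ge3$, $m\ge1$, and $R>0$. Let $\Phi$ be a $C^1$ map into $\R^n$, defined near a closed ball of radius $R$ in $\R^m$. Then there are a point $x$ of that ball and a unit vector $v\in\R^n$ such that
\[
v^T\Phi(x)=0\qquad\text{and}\qquad \|J(x)^Tv\|\le\frac{10\,m^{8/5}}{R}\,\|\Phi(x)\|.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

To interpret the theorem, take $\Omega=B$ and $f(y)=v^Ty$, whose minimum is $-1$. At $y=\Phi(x)$ the objective is $0$, and its gradient is orthogonal to $y$. Yet $\|\nabla\ft(x)\|\le10m^{8/5}/R$. Hence, for every $\delta>0$, every ball of radius $10m^{8/5}/\delta$ contains a point that passes the test $\|\nabla\ft\|\le\delta$ for some linear objective of unit norm, although its optimality gap is one.

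When the Jacobian is bounded, a single objective defeats all tolerances at once.

\begin{theorem}\label{thm:no}
Let $\Omega$ be a smooth convex body of dimension $n\ge3$ satisfying Assumption~\ref{as:omega}. For any $m$, let $\Phi:\R^m\to\Omega$ be a $C^1$ map with bounded Jacobian. Then there are a linear objective $f(y)=v^Ty$ with $\|v\|=1$, a sequence $\{x_k\}$, and a point $y^*\in\Omega$ such that
\[
\nabla\ft(x_k)\to0,\qquad \Phi(x_k)\to y^*,\qquad f(y^*)=0,\qquad \dist\bigl(\nabla f(y^*),\spn N_\Omega(y^*)\bigr)\ge r.
\]
In particular, $\Phi$ violates \textup{(W3)}.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ineq} with $R=k$ gives points $x_k$ and unit vectors $v_k$ with $v_k^T\Phi(x_k)=0$ and $J(x_k)^Tv_k\to0$. Pass to a subsequence along which $v_k\to v$ and $\Phi(x_k)\to y^*$. Then $v^Ty^*=0$. Since $J$ is bounded, $J(x_k)^Tv\to0$.

If $y^*$ is an interior point, the distance in the statement is $1\ge r$. Otherwise $\spn N_\Omega(y^*)=\R\nu$, where $\nu$ is the outer unit normal, and $\nu^Ty^*\ge r$ because $r\nu\in\Omega$. The vectors $v$ and $y^*/\|y^*\|$ are orthonormal, so
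\[
\dist(v,\R\nu)^2=1-(\nu^Tv)^2\ge(\nu^Ty^*)^2/\|y^*\|^2\ge r^2.\qedhere
\]
\end{proof}

\begin{remark}
The conclusion that (W3) fails extends to some nonsmooth sets. Let $\Omega$ be the set of Hermitian positive semidefinite matrices of even order and trace one, viewed in its affine hull. Let $V_1,V_2,V_3$ be the Pauli matrices tensored with an identity, so that $V=\sum_iv_iV_i$ satisfies $V^2=I$ for $v\in\Sph^2$. Apply the argument above to the map $x\mapsto(\tr(V_i\Phi(x)))_{i=1}^3$, where $J$ is again bounded. It gives an objective $\tr(VY)$ and a limit $Y^*$ with $\tr(VY^*)=0$. Sign-free stationarity would mean $VY^*=\mu Y^*$ for a scalar $\mu$. Taking traces gives $\mu=0$, which is impossible because $V$ is invertible.
\end{remark}

\subsection{Rescaling the Warping}

The AdaWarp framework of \cite{LPW} improves accuracy by rescaling the variables. At iteration $k$ it selects $\sigma_k>0$ and forms $\ft_k(x)=f(\Phi(\sigma_k\odot x))$. It accepts any point with $\|\nabla\ft_k\|\le\delta$ whose objective value does not exceed the previous one. If $\Phi$ satisfies (W3) and $\min_i\sigma_{k,i}\to\infty$, all limit points are sign-free stationary, whichever solver is used. This guarantee is lost in the setting of Theorem~\ref{thm:no}.

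\begin{corollary}
In Theorem~\ref{thm:no}, $f$ and $y^*$ can be chosen with the following additional property. For every $\delta>0$, every rule for selecting $\sigma_k$, and every starting point with $f(y_0)>0$, there is a sequence of acceptable points whose images converge to $y^*$.
\end{corollary}
\begin{proof}
We have $\ft(x_j)\to0$. After passing to a subsequence, and replacing $v$ by $-v$ if necessary, the values $\ft(x_j)$ are nonincreasing and less than $f(y_0)$. At iteration $k$, choose an index $j$ larger than those already used and such that $\|\sigma_k\|_\infty\|\nabla\ft(x_j)\|\le\delta$. The point $x$ with $\sigma_k\odot x=x_j$ is acceptable.
\end{proof}

\subsection{Ingredients of the Proof}

We prove Theorem~\ref{thm:ineq} by computing the signature $\sig M$ of a closed oriented manifold $M$ in two ways. The first computation uses Winkelnkemper's observation that open books have signature zero~\cite{Wink}. We prove the form that we need.

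\begin{lemma}\label{lem:book}
Let $M$ be a closed oriented manifold and let $g:M\to\R^2$ be smooth. If $0$ is a regular value of $w^Tg$ for every $w\in\Sph^1$, then $\sig M=0$.
\end{lemma}
\begin{proof}
We may assume that $\dim M=4j$. We use real coefficients. Let $A_w=\{w^Tg\ge0\}$, and let $V_w$ be the kernel of the restriction $H^{2j}(M)\to H^{2j}(A_w)$. By hypothesis and (T3), the sets $A_w$ form a fiber bundle over $\Sph^1$. Hence $V_w$ does not depend on $w$.

By exactness, $V_w$ is the image of the compactly supported cohomology of $M\setminus A_w=\Int A_{-w}$. By Poincar\'e duality on this open set, a class is orthogonal to $V_w$ under the cup product form exactly when it restricts to zero on $\Int A_{-w}$. Thus $V_w^\perp=V_{-w}=V_w$. A nondegenerate symmetric form with a subspace equal to its own orthogonal complement has signature zero.
\end{proof}

The second computation needs a manifold of nonzero signature that spreads over a ball of controlled radius in $\R^m$.

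\begin{definition}
A \emph{band} in $\R^k$ is a smooth map $P:\Sigma\times(-1,1)\to\R^k$ with two properties.
\begin{itemize}
\item The manifold $\Sigma$ is closed and oriented, and $\sig\Sigma\ne0$.
\item At every point $(p,t)$, every $h\in\R^k$ equals $dP(\dot p,\dot t)$ for some tangent vector with $|\dot t|\le\|h\|$.
\end{itemize}
The band has \emph{extents} $(b_1,\dots,b_k)$ if $|P_i|<b_i$ everywhere, for each $i$.
\end{definition}

The dimension of $\Sigma$ is unrestricted, and so is the size of $\dot p$.

\begin{lemma}\label{lem:band}
For every $m\ge1$ there is a band in $\R^m$ whose extents are all at most $6.06\,m^{11/10}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The two lemmas combine as follows. If Theorem~\ref{thm:ineq} failed, the line through $\Phi(x)\in\R^3$ could be turned in any direction at the cost of a small change in $x$, and hence in the coordinate $t$ of a band. We cut the band along the hypersurface where the latitude of this line is a prescribed increasing function of $t$. The longitude remains free to turn along the cut, so Lemma~\ref{lem:book} gives signature zero. On the other hand, the cut is cobordant to two copies of $\Sigma$ with the same orientation. The argument needs both a latitude and a longitude, which is why it requires $n\ge3$.

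\section{Sharpness of the Results}\label{sec:sharp}

\subsection{Decision Sets That Can Be Warped}

Theorem~\ref{thm:no} becomes false if we drop either the smoothness of $\Omega$ or the condition $n\ge3$. The polytope case below is a reformulation of a theorem of Bernig~\cite{Bernig}.

\begin{theorem}\label{thm:yes}
Every full-dimensional polytope, and every planar convex body with $C^\infty$ boundary, has a warping that satisfies \textup{(W1)--(W3)}. Consequently, a convex body with $C^\infty$ boundary has such a warping if and only if $n\le2$.
\end{theorem}
\begin{proof}
Under (W1), properties (W2) and (W3) are immediate when the limit $y$ is an interior point. We therefore check them only for boundary points.

\emph{The disc.} Let $\Phi(x)$ be $\Prad(x)$ rotated by the angle $\omega(x)$. This is a diffeomorphism onto the open disc, and all its derivatives are bounded. Let $(\rho,\theta)$ be polar coordinates of $x$. Let $e_{\mathrm n}$ and $e_{\mathrm t}$ be the radial and angular unit vectors at $\Phi(x)$. Then
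\[
\partial_\rho\Phi=\omega^{-3}e_{\mathrm n}+\rho^2\omega^{-2}e_{\mathrm t},\qquad \rho^{-1}\partial_\theta\Phi=\omega^{-1}e_{\mathrm t}.
\]
If $\Phi(x_k)$ tends to a boundary point $y$, then $\rho\to\infty$, and so $\|\nabla\ft(x_k)\|\to|e_{\mathrm t}^T\nabla f(y)|$. This gives (W2) and (W3).

Any planar convex body with $C^\infty$ boundary is the image of the closed disc under a $C^\infty$ diffeomorphism. Composition with that map preserves all three properties.

\emph{Polytopes.} Write $\Omega=\{y:Ay+b\ge0\}$, where $A$ has nonzero rows $a_i^T$. Let $s=Ay+b$ and $S=\diag(s)$. By \cite[Theorem 1.1]{Bernig}, the map $y\mapsto A^T\log s$ is a diffeomorphism from $\Int\Omega$ onto $\R^n$ that is bi-Lipschitz for the Hilbert metric. Let $\Phi$ be its inverse, so that $J=(A^TS^{-1}A)^{-1}$. For the cube this is the sigmoidal warping.

The Hilbert norm of a tangent vector $h$ is at least $\frac12\|S^{-1}Ah\|_\infty$. Hence $E=S^{-1}AJ$ is bounded. It follows that $J=E^TSE$ is bounded, as is its derivative $E^T\diag(AJh)E$ along any unit vector $h$. This proves (W1).

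Let $y_k=\Phi(x_k)\to y$, and use the subscript $k$ for quantities at $y_k$. If $y$ is a KKT point, then $\nabla f(y)=A^T\lambda$ with $\lambda\odot s(y)=0$. Therefore $\nabla\ft(x_k)=E_k^TS_k\lambda+o(1)\to0$, which is (W2). Conversely, suppose that $\xi_k=\nabla\ft(x_k)\to0$. Then
\[
\nabla f(y_k)=J_k^{-1}\xi_k=\sum_i\frac{a_i^T\xi_k}{s_i(y_k)}\,a_i .
\]
The terms with $s_i(y)>0$ tend to zero, so $\nabla f(y)$ lies in the span of the active normals. This is (W3).

The last assertion now follows from Theorem~\ref{thm:no} and the fact that an interval is a polytope.
\end{proof}

\subsection{Dependence on the Radius and the Number of Variables}

For a warping of the unit ball, define
\[
\delta_R(\Phi)=\min\bigl\{\|J(x)^Tv\| : \|x\|\le R,\ \|v\|=1,\ v^T\Phi(x)=0\bigr\}.
\]
Any tolerance below $\delta_R(\Phi)$ excludes, within radius $R$, all points at which a linear objective of unit norm has optimality gap one. Theorem~\ref{thm:ineq} gives $\delta_R(\Phi)\le10m^{8/5}/R$ for $n\ge3$. By \eqref{eq:radial}, $\delta_R(\Prad)=(1+R^2)^{-1/2}$, so the order $1/R$ is optimal in each such dimension. Extra variables do improve the numerator.

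\begin{theorem}\label{thm:rot}
For $n=3$, $m\ge6$, and $R>0$, there is a $C^\infty$ map $\Phi$ from $\R^m$ onto $\Int B$ with $\delta_R(\Phi)\ge(\lfloor m/3\rfloor-1)/R$.
\end{theorem}
\begin{proof}
Let $k=\lfloor m/3\rfloor-1$. Split $x$ into blocks $x_0,\dots,x_k\in\R^3$, ignoring any remaining variables. Let $Q(w)$ be the rotation about $w$ by the angle $\|w\|$. With $\mu=k/R$ and $\beta=\pi\sqrt{k/2}/R$, define
\[
\Phi(x)=Q(\beta x_1)\cdots Q(\beta x_k)\,\Prad(\mu x_0).
\]
Let $\|x\|\le R$ and $y=\Phi(x)$, and let $v$ be a unit vector orthogonal to $y$. By \eqref{eq:radial}, the block of $J^Tv$ belonging to $x_0$ has squared norm $\mu^2(1-\|y\|^2)$.

For $i\ge1$, the derivative of $\Phi$ along a vector $h$ in block $i$ is $\beta\,(O_iT(\beta x_i)h)\times y$. Here $O_i$ is the product of the first $i-1$ rotations and $T(w)=\int_0^1Q(\tau w)\,d\tau$. The singular values of $T(w)$ are $1$ and $2|\sin(\|w\|/2)|/\|w\|$, and they are at least $2/\pi$ when $\|w\|\le\pi$. Since $\|y\times v\|=\|y\|$, block $i$ of $J^Tv$ has norm at least $2\beta\|y\|/\pi$ whenever $\beta\|x_i\|\le\pi$. At least $k/2$ blocks satisfy this condition, because $\beta^2\|x\|^2\le\pi^2k/2$. Thus
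\[
\|J^Tv\|^2\ge\mu^2(1-\|y\|^2)+\frac k2\Bigl(\frac{2\beta}{\pi}\Bigr)^2\|y\|^2=\frac{k^2}{R^2}.\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

Levin, Kileel, and Boumal~\cite{LKB} characterize the smooth parametrizations that preserve exact stationary points. Their first-order obstruction is local. It already applies to $\sin x$ on $[-1,1]$, where only a multiplier sign can be wrong. Theorem~\ref{thm:no} ignores signs and is global. Indeed, the orthogonal projection $\Sph^n\to B$ satisfies (W3) with the Riemannian gradient, so the obstruction comes from requiring a Euclidean domain.

Several authors have found defects in particular Euclidean parametrizations. Lezcano-Casado~\cite{Lez} discusses the critical points created by exponential maps. Schneider and Kuhn~\cite{SK} construct a radial warping of convex sets and show that its saturation rules out a global Polyak--\L{}ojasiewicz inequality in general. Theorem~\ref{thm:ineq} covers all $C^1$ maps at once.

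The closest earlier impossibility result we know for convex bodies is that of Colbois and Verovic~\cite{CV}: only polytopes have Hilbert geometries quasi-isometric to a normed space. It excludes warpings that are bi-Lipschitz for the Hilbert metric. That requirement is more restrictive than (W1)--(W3), since it also excludes the disc. The converse for polytopes is due to Bernig~\cite{Bernig} and, independently, Vernicos~\cite{Ver}.

For maps into a sphere, a qualitative obstruction is classical. A uniform submersion from a complete manifold is a fibration~\cite{Rabier}, and the homology of the loop space forbids a fibration $\R^m\to\Sph^2$. Gottlieb~\cite{Gott} used fiber bundles to show that singularities of robot arms are unavoidable. This reasoning does not apply directly to $\Phi/\|\Phi\|$, because a warping onto $\Int\Omega$ has zeros. It also gives no rate.

Our proof borrows three ideas from topology. Lemma~\ref{lem:book} is Winkelnkemper's~\cite{Wink}. Detecting the size of Euclidean space through signatures over products of surfaces comes from Gromov's treatment~\cite{Gromov96} of Novikov's theorem on Pontryagin classes. The iteration in Lemma~\ref{lem:band} adapts Gromov's construction of wide toric bands in a ball~\cite[Section 3]{Gromov18}. Related restrictions on closed manifolds fibered over spheres are due to Kastenholz and Reinhold~\cite{KR}, who also lower the dimension of the base sphere by a cobordism. To our knowledge, Theorems~\ref{thm:ineq} and~\ref{thm:no} are new.

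\section{Conclusion}

The stationarity guarantee of the sigmoidal warping extends to polytopes and to planar convex bodies with $C^\infty$ boundary. It extends to no smooth convex body in three or more dimensions, under any $C^1$ warping with bounded Jacobian. On such bodies, a guarantee valid for every solver needs a further ingredient. Natural candidates are a penalty term, a nonsmooth warping, a bounded search region, or a second-order stopping test.

Two questions remain. For the three-dimensional ball, the best value of $R\,\delta_R(\Phi)$ lies between $\lfloor m/3\rfloor-1$ and $10m^{8/5}$, and we have not determined its order in $m$. We also do not have a complete description of the nonsmooth convex bodies that admit (W1)--(W3).

\begin{thebibliography}{99}
\bibitem{LPW} J. Larson, M. Padidar, and S. M. Wild. Modeling approaches for addressing simple unrelaxable constraints with unconstrained optimization methods. arXiv:2205.09627, 2022.
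\bibitem{Wink} H. E. Winkelnkemper. Manifolds as open books. \emph{Bull. Amer. Math. Soc.} 79 (1973), 45--51.
\bibitem{Bernig} A. Bernig. Hilbert geometry of polytopes. \emph{Arch. Math.} 92 (2009). arXiv:0812.1080.
\bibitem{LKB} E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
\bibitem{Lez} M. Lezcano-Casado. Trivializations for gradient-based optimization on manifolds. \emph{NeurIPS}, 2019. arXiv:1909.09501.
\bibitem{SK} P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.
\bibitem{CV} B. Colbois and P. Verovic. Hilbert domains quasi-isometric to normed vector spaces. arXiv:0804.1619.
\bibitem{Ver} C. Vernicos. Lipschitz characterisation of polytopal Hilbert geometries. arXiv:0812.1032.
\bibitem{Rabier} P. J. Rabier. Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds. \emph{Ann. of Math.} 146 (1997), 647--691.
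\bibitem{Gott} D. H. Gottlieb. Robots and fibre bundles. \emph{Bull. Soc. Math. Belg.} 38 (1986).
\bibitem{Gromov96} M. Gromov. Positive curvature, macroscopic dimension, spectral gaps and higher signatures. In \emph{Functional Analysis on the Eve of the 21st Century}, Vol.~II. Birkh\"auser, 1996.
\bibitem{Gromov18} M. Gromov. Metric inequalities with scalar curvature. \emph{Geom. Funct. Anal.} 28 (2018). arXiv:1710.04655.
\bibitem{KR} T. Kastenholz and J. Reinhold. Simplicial volume and essentiality of manifolds fibered over spheres. arXiv:2107.05892.
\bibitem{MS} J. W. Milnor and J. D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{Atiyah} M. F. Atiyah. The signature of fibre-bundles. In \emph{Global Analysis: Papers in Honor of K. Kodaira}, 1969, 73--84.
\bibitem{Kodaira} K. Kodaira. A certain type of irregular algebraic surfaces. \emph{J. Analyse Math.} 19 (1967), 207--215.
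\end{thebibliography}

\appendix
\section{Mathematical Background}\label{app:background}

Manifolds are $C^\infty$, and \emph{closed} means compact without boundary. If $M$ is closed and oriented of dimension $4j$, then $\sig M$ is the signature of the nondegenerate symmetric form $(\alpha,\beta)\mapsto\int_M\alpha\wedge\beta$ on $H^{2j}(M;\R)$. In other dimensions $\sig M=0$. A positively oriented point has signature $1$. Besides Sard's theorem and Poincar\'e duality, we use four standard facts.

\begin{description}
\item[(T1)] The signature is additive under disjoint unions, multiplicative under products, and invariant under oriented cobordism \cite[Section 19]{MS}.
\item[(T2)] Let $W$ be an oriented manifold without boundary, and let $H:W\times[0,1]\to\R^d$ be smooth with compact zero set. If $0$ is a regular value of $H_0$ and of $H_1$, then their zero sets, with the preimage orientations, are oriented cobordant. This follows from the transversality theorem~\cite{GP}.
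\item[(T3)] A proper submersion is a locally trivial fiber bundle (Ehresmann's theorem). The source may have a boundary, provided that the restriction to the boundary is also a submersion.
\item[(T4)] There is a closed oriented $4$-manifold $K$ with $\sig K\neq0$ that is a smooth fiber bundle over a closed orientable surface of genus at least two \cite{Atiyah,Kodaira}. Every such surface covers the surface of genus two, so $K$ has a submersion onto the latter.
\end{description}

\section{Proofs of the Band Lemma and the Main Inequality}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
\emph{Step 1: a band in $\R^3$.} In the plane $x_3=0$, take the points within distance $2.02$ of the segment with endpoints $(\pm2.02,0,0)$. Remove the open discs of radius $2.01$ centered at the two endpoints. The remaining set $D$ is a disc with two holes.

Let $\rho=\dist(\cdot,D)$ on $\R^3$. Where $0<\rho<2.01$, the nearest point of $D$ is unique, so $\rho$ is $C^1$ with $\|\nabla\rho\|=1$. Each level set in this range is the double of a disc with two holes, and hence is a closed surface of genus two. The compact set $N=\{0.001\le\rho\le2.009\}$ lies in the box
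\[
|x_1|<6.06,\qquad |x_2|<4.04,\qquad |x_3|<2.02.
\]

The function $(\rho-1.005)/1.002$ has gradient of norm $1/1.002$ on $N$, and its absolute value exceeds $1$ on $\partial N$. Let $\tau$ be a smooth function sufficiently close to it in $C^1(N)$. Then $0<\|\nabla\tau\|<1$ on $N$, $|\tau|>1$ on $\partial N$, and $\Gamma=\{x\in N:\tau(x)=0\}$ has genus two. By (T3), there is a diffeomorphism
\[
\psi:\Gamma\times(-1,1)\to\{x\in N:|\tau(x)|<1\}\qquad\text{with}\qquad \tau(\psi(\gamma,t))=t.
\]
Let $\varpi:K\to\Gamma$ be the submersion from (T4), and set $P^0(p,t)=\psi(\varpi(p),t)$. This is a submersion into $\R^3$, and $t=\tau\circ P^0$. Any tangent vector mapped to $h$ therefore has $|\dot t|=|\nabla\tau^Th|\le\|h\|$. Thus $P^0$ is a band with extents $(6.06,4.04,2.02)$.

\emph{Step 2: substitution.} Let $P:\Sigma\times(-1,1)\to\R^k$ be a band with extents $(b_1,\dots,b_k)$. Define $P':(\Sigma\times K)\times(-1,1)\to\R^{k+2}$ by
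\[
P'(p,p',t)=\bigl(P_1,\dots,P_{k-1},\ b_kP^0(p',P_k/b_k)\bigr),
\]
where each $P_i$ is evaluated at $(p,t)$. By (T1), $\sig(\Sigma\times K)\ne0$.

Let $h=(h_1,\dots,h_{k-1},h')$ with $h'\in\R^3$. Choose $(\dot p',\dot\tau)$ with $dP^0(\dot p',\dot\tau)=h'/b_k$ and $|\dot\tau|\le\|h'\|/b_k$. The vector $(h_1,\dots,h_{k-1},b_k\dot\tau)$ has norm at most $\|h\|$, so it equals $dP(\dot p,\dot t)$ for a tangent vector with $|\dot t|\le\|h\|$. Then $dP'(\dot p,\dot p',\dot t)=h$. Hence $P'$ is a band, in which the extent $b_k$ is replaced by the three extents $6.06b_k$, $4.04b_k$, and $2.02b_k$. The same operation applies to any coordinate.

\emph{Step 3: growth of the extents.} Let $\alpha=10/11$. We have $6^{-\alpha}>0.196$, $4^{-\alpha}>0.283$, and $2^{-\alpha}>0.532$, so
\[
6.06^{-\alpha}+4.04^{-\alpha}+2.02^{-\alpha}>1.011/1.01>1.
\]
A substitution therefore does not decrease $\sum_ib_i^{-\alpha}$.

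Start with the band $P(t)=t$ in $\R^1$, for which $\Sigma$ is a point and $b_1=1$. While the dimension $k$ is less than $m$, substitute into a coordinate of least extent. Since $\sum_ib_i^{-\alpha}\ge1$, the least extent is at most $k^{11/10}$. Every extent created is therefore at most $6.06\,m^{11/10}$. The process ends with $k\in\{m,m+1\}$. If $k=m+1$, discard a coordinate; the result is still a band.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Suppose that the conclusion fails. Keep only the first three components of $\Phi$, and translate and rescale the variable. We obtain a map $\Psi$ into $\R^3$, defined near the ball $\mathcal B=\{\|x\|\le10m^{8/5}\}$, such that
\begin{equation}\label{eq:hyp}
\|D\Psi(x)^Tv\|>\|\Psi(x)\|\qquad\text{for all } x\in\mathcal B \text{ and } v\in\Sph^2 \text{ with } v^T\Psi(x)=0.
\end{equation}
Equivalently, the continuous function
\[
|v^T\Psi(x)|+\max\{0,\ \|D\Psi(x)^Tv\|-\|\Psi(x)\|\}
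\]
is positive on the compact set $\mathcal B\times\Sph^2$. This condition survives small $C^1$ perturbations, so we may assume that $\Psi$ is $C^\infty$.

Let $P:\Sigma\times(-1,1)\to\R^m$ be the band of Lemma~\ref{lem:band}. Put $I=(-1.6,1.6)$ and define $X(p,t)=1.65\,P(p,t/1.6)$ on $\Sigma\times I$. Since $1.65\cdot6.06<10$, the image of $X$ lies in $\mathcal B$. At every point, each $h\in\R^m$ equals $dX(\dot p,\dot t)$ for some tangent vector with
\begin{equation}\label{eq:lift}
|\dot t|\le\eta\|h\|,\qquad \eta=1.6/1.65<1.
\end{equation}

\emph{Step 1: the manifold of directions.} On $\Sigma\times I\times\Sph^2\times\R$, define
\[
F(p,t,u,s)=\Psi(X(p,t))-su,\qquad Z=F^{-1}(0).
\]
Fix $z=(p,t,u,s)\in Z$ and write $x=X(p,t)$. Let $L:\R^m\to u^\perp$ be $D\Psi(x)$ followed by orthogonal projection. Every unit vector $v\in u^\perp$ is orthogonal to $\Psi(x)=su$, so \eqref{eq:hyp} gives $\|L^Tv\|>|s|$. Thus $L$ is surjective, and its least singular value exceeds $|s|$. Since $dX$ is surjective and $\partial_sF=-u$, the differential $dF$ is surjective. Hence $Z$ is a manifold of dimension $\dim\Sigma+1$.

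We claim that
\begin{equation}\label{eq:turn}
\text{every }\dot u\in u^\perp\text{ is the $u$-component of a vector in }T_zZ\text{ with }|\dot t|\le\eta\|\dot u\|.
\end{equation}
Indeed, there is an $h$ with $Lh=s\dot u$ and $\|h\|\le\|\dot u\|$. Lift $h$ to $(\dot p,\dot t)$ as in \eqref{eq:lift}, and put $\dot s=u^TD\Psi(x)h$. Then $D\Psi(x)h=s\dot u+\dot su$, so $(\dot p,\dot t,\dot u,\dot s)$ is tangent to $Z$. In particular, $u:Z\to\Sph^2$ is a submersion.

\emph{Step 2: the poles.} The map $q=(u,t):Z\to\Sph^2\times I$ is proper, because $\Sigma$ is compact and $|s|\le\max_{\mathcal B}\|\Psi\|$. Let $Z_\pm$ be the submanifolds of $Z$ on which $u=\pm e_3$. By Sard's theorem, we can choose $c$ with $|c|<1.6-\pi/2$ such that $c+\pi/2$ is a regular value of $t$ on $Z_+$ and $c-\pi/2$ is a regular value of $t$ on $Z_-$.

Since $u$ is a submersion, the points $(e_3,c+\pi/2)$ and $(-e_3,c-\pi/2)$ are then regular values of $q$. The critical values of a proper map form a closed set. These two points therefore have a neighborhood $\mathcal O$ consisting of regular values of $q$.

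\emph{Step 3: the cut.} For $\lambda>1$, define
\[
G=u_3-\lambda\sin(t-c),\qquad M=\{z\in Z:\ |t-c|<\pi/2,\ G(z)=0\}.
\]
The set $M$ is compact, because $|\sin(t-c)|\le1/\lambda$ on it. With $a=\sqrt{1-u_3^2}$, points of $M$ satisfy
\[
\lambda^2\cos^2(t-c)=\lambda^2-1+a^2.
\]
Consider the points of $M$ at which $a\le\eta\lambda\cos(t-c)$. By the last identity, they satisfy
\[
a^2\le\frac{\eta^2(\lambda^2-1)}{1-\eta^2}.
\]
As $\lambda\downarrow1$, such points have $u\to\pm e_3$ uniformly. Since $\sin(t-c)=u_3/\lambda$, they also have $t\to c\pm\pi/2$, with the same sign. We fix $\lambda>1$ so close to $1$ that $q$ maps all of them into $\mathcal O$.

\emph{Step 4: the cut has signature zero.} Let $z\in M$, and let $w$ be a unit vector with $w_3=0$ and $w^Tu=0$. At least one such $w$ exists for each $z$. We show that $dG$ and $d(w^Tu)$ are linearly independent on $T_zZ$. By \eqref{eq:turn} with $\dot u=w$, the form $d(w^Tu)$ is nonzero. It thus suffices to find a tangent vector on which $d(w^Tu)$ vanishes and $dG$ does not.

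Suppose first that $a>\eta\lambda\cos(t-c)$. Take $\dot u=w\times u$. The vectors $w,u,\dot u$ form an orthonormal basis and $w_3=0$, so $|\dot u_3|=a$. On the tangent vector given by \eqref{eq:turn},
\[
d(w^Tu)=0,\qquad |dG|\ge a-\eta\lambda\cos(t-c)>0.
\]
In the remaining case, $q$ is a submersion at $z$ by Step 3. There is then a tangent vector with $\dot u=0$ and $\dot t=1$. On it, $d(w^Tu)=0$ and $dG=-\lambda\cos(t-c)\ne0$.

This proves the independence. Consequently, $0$ is a regular value of $(F,G)$ on
\[
W=\Sigma\times(c-\pi/2,\,c+\pi/2)\times\Sph^2\times\R,
\]
and its zero set $M$ is a closed oriented manifold. Moreover, the map $g=(u_1,u_2):M\to\R^2$ satisfies the hypothesis of Lemma~\ref{lem:book}. Hence $\sig M=0$.

\emph{Step 5: the cut has nonzero signature.} For $\theta\in[0,1]$, define $H_\theta:W\to\R^4$ by
\[
H_\theta=\bigl((1-\theta)\Psi(X(p,t))+\theta e_1-su,\ \ G\bigr).
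\]
Then $H_0=(F,G)$. The zero set of this homotopy is compact, since on it $|\sin(t-c)|\le1/\lambda$ and $|s|\le\max\{1,\max_{\mathcal B}\|\Psi\|\}$.

The map $H_1=(e_1-su,G)$ does not depend on $p$. It vanishes exactly when $(t,u,s)$ equals $(c,e_1,1)$ or $(c,-e_1,-1)$, so its zero set consists of two copies of $\Sigma$. Its Jacobian in $(u,s,t)$ is block triangular, and $\partial_tG=-\lambda$ at both points. The map $(u,s)\mapsto su$ pulls the volume form of $\R^3$ back to $s^2\,ds\wedge dA$, where $dA$ is the area form of $\Sph^2$. The Jacobian determinant of $H_1$ is therefore nonzero and has the same sign at $s=1$ and at $s=-1$.

Thus $0$ is a regular value of $H_1$, and the two copies of $\Sigma$ receive the same orientation. By (T2) and (T1),
\[
\sig M=\pm2\sig\Sigma\ne0.
\]
This contradicts Step 4 and proves the theorem.
\end{proof}

\end{document}
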